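# Robust Federated Learning: A Short Proof of the Convergence of FedRobust

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRobust is a local gradient descent ascent method that trains a shared model against device-dependent affine perturbations. Reisizadeh, Farnia, Pedarsani and Jadbabaie showed that, under a two-sided Polyak–Łojasiewicz (PL) condition, it converges linearly up to an error caused by noise and local updates. We give a short, self-contained proof of this theorem with all of its stated constants. The main observation is that the square root of the adversary's optimality gap is Lipschitz in the model. Descent and ascent can therefore be treated as two separate gradient steps from the same point. The proof also doubles the contraction rate, relaxes the step-size conditions, and covers nonconvex-PL losses.

## 1 Introduction

In federated learning, many devices train one model while communicating only occasionally. Reisizadeh et al. (2020), cited below as [RFPJ], model the differences between devices by affine shifts of the data. This leads to a minimax problem with one shared minimization variable and one private maximization variable per device. Their main result, Theorem 1, is a linear convergence guarantee for their algorithm FedRobust.

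The original proof uses nine lemmas and two propositions. It also imports three facts about PL functions: quadratic growth, smoothness of the max function, and the PL property of the max function. Much of its length comes from two couplings. First, the ascent step is analyzed at the updated model, although it was computed at the old one. Second, the drift between local models is bounded by past gradient norms, which must then be cancelled over a whole communication round.

Our proof has three lemmas, imports none of these facts, and removes both couplings.

- **The two players are analyzed separately.** Each takes an ordinary gradient step from the current point. One Lipschitz inequality, Lemma 1(b), joins the two estimates.
- **The noise is added last.** We analyze the noiseless step and then pay for both variances with one quadratic bound. The descent and ascent noises may be correlated, as they are when one minibatch is used for both.
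- **The drift is bounded by a constant.** The final recursion is then $P_{t+1}\le(1-\mu_1\eta_1)P_t+\Gamma$. The cancellation argument disappears, together with the step-size restriction it required.

### 1.1 Related work

Two lines of work are relevant: minimax optimization under PL conditions, and methods with local updates.

The potential function used here and in [RFPJ] is due to Yang et al. (2020), who studied alternating updates. Chen et al. (2022) and Cho and Yun (2023) use such potentials for simultaneous updates on one machine. These analyses rely on smoothness of the max function (Nouiehed et al., 2019). We need only a quadratic upper bound, which follows from the PL inequality at a frozen maximizer. The same use of the PL inequality to majorize the max function underlies the algorithm of Rankawat et al. (2026). Quadratic growth of PL functions is well known (Karimi et al., 2016), and our proof of it is the standard Ekeland-type argument (see Drusvyatskiy et al., 2015). Thus parts (a), (c) and (d) of Lemma 1 are known facts, proved here in full.

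Sharma et al. (2022) and Shen et al. (2023) analyze federated minimax methods that also average the maximization variable. Yashwanth et al. (2026) keep it private and treat nonconvex-concave and nonconvex-PL problems with projections. Bounding the drift by heterogeneity and noise alone is familiar from local SGD (e.g., Yu et al., 2019), and Lemma 3 adapts that idea. Our contribution is the splitting of an iteration by means of Lemma 1(b), and the proof that results.

## 2 The Federated Minimax Problem

There are $n$ nodes. Node $i$ has a differentiable loss $f^i(w,\psi^i)$, where $w$ is a finite-dimensional model and $\psi^i=(\Lambda^i,\delta^i)$ represents the map $x\mapsto\Lambda^ix+\delta^i$. In [RFPJ], $f^i$ is a penalized empirical risk, but its form plays no role here. With $\Psi=(\psi^1;\dots;\psi^n)$, the problem is

$$\min_w\max_\Psi f(w,\Psi),\qquad f(w,\Psi)=\frac1n\sum_{i=1}^nf^i(w,\psi^i).$$

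Let $\Phi(w)=\max_\Psi f(w,\Psi)$ and $\Phi^*=\min_w\Phi(w)$, both finite. Define the adversary's gap and the potential by

$$G(w,\Psi)=\Phi(w)-f(w,\Psi),\qquad V(w,\Psi)=\Phi(w)-\Phi^*+\tfrac12G(w,\Psi).$$

Both are nonnegative.

## 3 The FedRobust Algorithm

All nodes start from the same model $w_0$. At iteration $t$, node $i$ computes

$$w^i_{t+1}=w^i_t-\eta_1\tilde\nabla_wf^i(w^i_t,\psi^i_t),\qquad \psi^i_{t+1}=\psi^i_t+\eta_2\tilde\nabla_\psi f^i(w^i_t,\psi^i_t),$$

where $\tilde\nabla$ denotes a stochastic gradient. Once every $\tau$ iterations, the new models are replaced by their average. The variables $\psi^i_t$ are never averaged. We write

$$\bar w_t=\frac1n\sum_iw^i_t,\qquad a_t=\mathbb E\Phi(\bar w_t)-\Phi^*,\qquad b_t=\mathbb EG(\bar w_t,\Psi_t),\qquad P_t=a_t+\tfrac12b_t.$$

## 4 Theoretical Guarantees

We work in the setting of [RFPJ]. Let $\psi^\circ=(I,0)$ and $\Psi^\circ=(\psi^\circ;\dots;\psi^\circ)$.

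**Assumption 1 (Bounded heterogeneity and shifts).** For every $w$,

$$\frac1n\sum_i\|\nabla_wf^i(w,\psi^\circ)-\nabla_wf(w,\Psi^\circ)\|^2\le\rho_f^2.$$

The transformations satisfy $\frac1n\sum_i\mathbb E\|\psi^i_t-\psi^\circ\|_F^2\le\epsilon^2:=\epsilon_1^2+\epsilon_2^2$ for every $t$.

The second part is a mean-square relaxation of the bounds $\|\Lambda^i-I\|_F\le\epsilon_1$ and $\|\delta^i\|\le\epsilon_2$. These bounds define $\epsilon_1,\epsilon_2$ in the original theorem, whose proof applies them to the iterates through its Proposition 2. See also Remark 1.

**Assumption 2 (Stochastic gradients).** Given the past, $\tilde\nabla_wf^i$ and $\tilde\nabla_\psi f^i$ are unbiased, with variances at most $\sigma_w^2$ and $\sigma_\psi^2$. Different nodes sample independently, as is implicit in the term $\sigma_w^2/n$ of [RFPJ].

**Assumption 3 (Lipschitz gradients).** Each $\nabla_wf^i$ is $L_1$-Lipschitz in $w$ and $L_{12}$-Lipschitz in $\psi$. Each $\nabla_\psi f^i$ is $L_{21}$-Lipschitz in $w$ and $L_2$-Lipschitz in $\psi$.

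**Assumption 4 (PL condition).** There are $\mu_1,\mu_2>0$ such that, for all $w,\Psi$,

$$\text{(i)}\ \ \|\nabla_wf(w,\Psi)\|^2\ge2\mu_1\Big(f(w,\Psi)-\min_{w'}f(w',\Psi)\Big),\qquad \text{(ii)}\ \ \sum_i\|\nabla_{\psi^i}f(w,\Psi)\|_F^2\ge2\mu_2G(w,\Psi).$$

Put

$$\nu=n\mu_2,\qquad K=\min\{L_{12},L_{21}\},\qquad c=K^2/\nu.$$

As in the original proof, we take $\mu_1\le L_1$ and $\nu\le L_2$. These inequalities are automatic unless $f$ is independent of the corresponding variable, since an $L$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2L(\phi-\inf\phi)$.

The constants of [RFPJ], written out, are

$$\rho^2=3\rho_f^2+6L_{12}^2\epsilon^2,\qquad \tilde L=\tfrac32\eta_1L_1^2+\tfrac12\eta_2L_{21}^2,\qquad \hat L=2L_1+\frac{3L_{12}L_{21}}{4\nu}+\frac{L_{21}^2}{L_2}.$$

Our error per iteration is

$$\Gamma=4\eta_1^2\tilde L(\tau-1)^2\rho^2+8\eta_1^2\tilde L(\tau-1)\sigma_w^2+\eta_1^2\hat L\frac{\sigma_w^2}{n}+\frac12\eta_2^2L_2\sigma_\psi^2.$$

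**Theorem 1 (PL-PL loss).** *Let Assumptions 1–4 hold, and suppose that*

$$\eta_2L_2\le1,\qquad 2\tau\eta_1L_1\le1,\qquad(\mu_1+6c)\eta_1\le\nu\eta_2.\tag{1}$$

*Then, for every $t\ge0$,*

$$P_t\le(1-\mu_1\eta_1)^tP_0+\frac{\Gamma}{\mu_1\eta_1}.$$

**Corollary 1 (Theorem 1 of [RFPJ]).** *Let Assumptions 1–4 hold, and suppose that*

$$\eta_2\le\frac1{L_2},\qquad32\eta_1^2(\tau-1)^2L_1^2\le1,\qquad\frac{\mu_2^2\eta_2n}{\eta_1L_1L_2}\ge1+\frac{8L_{12}^2}{L_1L_2},$$

$$\eta_1\left(\hat L+\frac{80\tilde L(\tau-1)}{\mu_1\eta_1(1-\frac12\mu_1\eta_1)^{\tau-1}}\right)\le1.$$

*Then, for every $t\ge0$,*

$$\begin{aligned}P_t\le{}&\Big(1-\frac12\mu_1\eta_1\Big)^tP_0+32\eta_1\frac{\tilde L}{\mu_1}(\tau-1)^2\rho^2+8\eta_1\frac{\tilde L}{\mu_1}(\tau-1)(n+1)\frac{\sigma_w^2}n\\&+\eta_1\frac{\hat L}{\mu_1}\frac{\sigma_w^2}n+\frac{\eta_2^2}{\eta_1}\frac{L_2}{2\mu_1}\sigma_\psi^2.\end{aligned}$$

*Proof.* Both statements are proved in Appendix B. ∎

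The last condition of Corollary 1 forces $\tau-1\le\mu_1/(80\tilde L)$, whereas (1) allows any $\tau\le1/(2\eta_1L_1)$. Without Assumption 4(i), the same lemmas give a stationarity guarantee.

**Theorem 2 (Nonconvex-PL loss).** *Let Assumptions 1–3 and 4(ii) hold, and suppose that (1) holds with $\mu_1$ replaced by $0$. Then, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\bar w_t)\|^2\le\frac{2a_0+b_0}{\eta_1T}+\frac{2\Gamma}{\eta_1}.$$

*Proof.* See Appendix C. ∎

This is the counterpart of Theorem 2 of [RFPJ], with the initial gap $b_0$ kept explicit.

**Remark 1.** One example, not needed for the proofs, clarifies two points in the original statement. Take two nodes with scalar variables and losses

$$f^\pm=\tfrac12w^2+(w\pm1)\delta-\tfrac12\delta^2-\tfrac12(\Lambda-1)^2.$$

All four Lipschitz constants equal $1$, as do $\mu_1$ and $\nu$, while $\rho_f=0$.

First, $\epsilon$ cannot be treated as a free parameter. Use exact gradients and $\tau=2$, and start at $w=0$, $\Lambda^\pm=1$, $\delta^\pm=\pm1$, so that $P_0=0$. The first step without averaging gives $w^\pm=\mp\eta_1$. The next gives $\delta^\pm=\pm(1-\eta_1\eta_2)$, so $P_t>0$. The bound would therefore fail with $\epsilon=0$.

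Second, $\Phi(w)=w^2+\frac12$ has curvature $2$. This exceeds the smoothness constant $L_1+L_{12}L_{21}/(2\nu)=\frac32$ imported in Lemma 2 of [RFPJ]. We use the valid constant $L_1+c$. The doubled contraction rate lets us recover the original conclusion unchanged.

## Appendix A: Preliminaries and Three Lemmas

From now on, $n$-tuples carry the averaged inner product $\langle Y,Z\rangle=\frac1n\sum_i\langle y^i,z^i\rangle$ and its norm. In this inner product, $\nabla_\Psi f$ is the tuple $(\nabla_\psi f^i)_i$. It is $L_2$-Lipschitz in $\Psi$, and Assumption 4(ii) becomes

$$\|\nabla_\Psi f(w,\Psi)\|^2\ge2\nu G(w,\Psi).\tag{2}$$

We denote the drift by $e_t=\frac1n\sum_i\mathbb E\|w^i_t-\bar w_t\|^2$. The following lemmas are proved in Appendix D.

**Lemma 1 (The gap).** *Under Assumptions 3 and 4(ii), $\Phi$ is differentiable, and for all $w,u,\Psi$:*

(a) $\Phi(w+u)\le\Phi(w)+\langle\nabla\Phi(w),u\rangle+\frac{L_1+c}2\|u\|^2$;

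(b) $\sqrt{G(w+u,\Psi)}\le\sqrt{G(w,\Psi)}+\sqrt{c/2}\,\|u\|$;

(c) $\|\nabla\Phi(w)-\nabla_wf(w,\Psi)\|^2\le2c\,G(w,\Psi)$;

(d) $\|\nabla\Phi(w)\|^2\ge2\mu_1(\Phi(w)-\Phi^*)$, *if Assumption 4(i) also holds.*

**Lemma 2 (One iteration).** *Let Assumptions 2, 3 and 4(ii) hold. If $\eta_2L_2\le1$, $2\eta_1L_1\le1$ and $6c\eta_1\le\nu\eta_2$, then*

$$P_{t+1}\le P_t-\frac{\eta_1}2\mathbb E\|\nabla\Phi(\bar w_t)\|^2-\frac{\nu\eta_2-6c\eta_1}2b_t+\tilde Le_t+\eta_1^2\hat L\frac{\sigma_w^2}n+\frac12\eta_2^2L_2\sigma_\psi^2.$$

**Lemma 3 (Drift).** *Let Assumptions 1–3 hold. If $2(\tau-1)\eta_1L_1\le1$, then*

$$e_t\le4\eta_1^2(\tau-1)^2\rho^2+8\eta_1^2(\tau-1)\sigma_w^2.$$

All expectations above are finite. The iterates have finite second moments by Assumptions 2 and 3, and $V$ and $\|\nabla\Phi\|^2$ grow at most quadratically by Lemma 1.

## Appendix B: Proof of Theorem 1 and Corollary 1

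Lemmas 2 and 3 give

$$P_{t+1}\le P_t-\frac{\eta_1}2\mathbb E\|\nabla\Phi(\bar w_t)\|^2-\frac{\nu\eta_2-6c\eta_1}2b_t+\Gamma.\tag{3}$$

By Lemma 1(d) and (1), the two subtracted terms sum to at least $\mu_1\eta_1(a_t+\frac12b_t)$. Hence $P_{t+1}\le(1-\mu_1\eta_1)P_t+\Gamma$. Since $0<\mu_1\eta_1\le\frac12$, summing a geometric series proves Theorem 1.

For Corollary 1, we check (1). The condition $\eta_2L_2\le1$ is given. If $\tau=1$, the fourth hypothesis gives $2\eta_1L_1\le\eta_1\hat L\le1$. If $\tau\ge2$, the second gives $2\tau\eta_1L_1\le4(\tau-1)\eta_1L_1\le4/\sqrt{32}<1$. The third gives

$$\nu\eta_2\ge n\eta_1\frac{L_1L_2+8L_{12}^2}{\nu}\ge(\mu_1+6c)\eta_1.$$

So Theorem 1 applies. Each of the five terms in its bound is at most the corresponding term in Corollary 1. ∎

## Appendix C: Proof of Theorem 2

Inequality (3) does not use Assumption 4(i). Drop its nonpositive $b_t$ term, sum over $t<T$, and use $P_T\ge0$ and $2P_0=2a_0+b_0$. ∎

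## Appendix D: Proofs of the Lemmas

### D.1 Proof of Lemma 1

Apply the mean value inequality to $f(\cdot,Z)-f(\cdot,\Psi)$, and then to $f(w+u,\cdot)-f(w,\cdot)$. The better of the two bounds is

$$|f(w+u,Z)-f(w+u,\Psi)-f(w,Z)+f(w,\Psi)|\le K\|u\|\,\|Z-\Psi\|.\tag{4}$$

A Lipschitz constant bounds the gradient, so (4) shows that $\nabla_wf$ is $K$-Lipschitz in $\Psi$ and $\nabla_\Psi f$ is $K$-Lipschitz in $w$.

Fix $w,\Psi$. We first find a maximizer $Z$ of $f(w,\cdot)$ with

$$\|Z-\Psi\|\le\sqrt{2G(w,\Psi)/\nu}.\tag{5}$$

Let $\phi=\sqrt{G(w,\cdot)}$. By (2), $\|\nabla\phi\|\ge\sqrt{\nu/2}$ wherever $\phi>0$. For $0<\gamma<\sqrt{\nu/2}$, the continuous coercive function $Y\mapsto\phi(Y)+\gamma\|Y-\Psi\|$ has a minimizer $Y$. There $\phi(Y)=0$, since otherwise a small move along $-\nabla\phi(Y)$ would lower the function. Comparison with the value at $\Psi$ gives $\gamma\|Y-\Psi\|\le\phi(\Psi)$. Letting $\gamma\uparrow\sqrt{\nu/2}$ shows that a zero $Z$ of $\phi$ nearest to $\Psi$ satisfies (5).

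Now keep $Z$ fixed. Since $\nabla_\Psi f(w,Z)=0$, inequality (2) gives

$$0\le\Phi(w+u)-f(w+u,Z)\le\frac1{2\nu}\|\nabla_\Psi f(w+u,Z)\|^2\le\frac c2\|u\|^2.\tag{6}$$

Thus $\Phi$ is differentiable at $w$, with $\nabla\Phi(w)=\nabla_wf(w,Z)$.

Part (a) follows from (6) and the $L_1$-smoothness of $f(\cdot,Z)$. Part (c) follows from (5), since $\nabla_wf(w,\cdot)$ is $K$-Lipschitz. Part (d) is Assumption 4(i) at $(w,Z)$, since $f(w,Z)=\Phi(w)$ and $\min f(\cdot,Z)\le\Phi^*$.

For (b), use (6), (4) and (5) in turn:

$$\begin{aligned}G(w+u,\Psi)&\le f(w+u,Z)-f(w+u,\Psi)+\tfrac c2\|u\|^2\\&\le G(w,\Psi)+K\|u\|\,\|Z-\Psi\|+\tfrac c2\|u\|^2\\&\le\Big(\sqrt{G(w,\Psi)}+\sqrt{c/2}\,\|u\|\Big)^2.\qquad∎\end{aligned}$$

### D.2 Proof of Lemma 2

Condition on the past. Write $w=\bar w_t$, $\Psi=\Psi_t$, $G=G(w,\Psi)$ and $e=\frac1n\sum_i\|w^i_t-w\|^2$. Put $s=c\eta_1$, so that $s\le\nu\eta_2/6\le1/6$. The conditional mean of the next iterate is $(w^+,\Psi^+)=(w-\eta_1g,\Psi+\eta_2H)$, where

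$$g=\frac1n\sum_i\nabla_wf^i(w^i_t,\psi^i_t),\qquad H=\big(\nabla_\psi f^i(w^i_t,\psi^i_t)\big)_i.$$

By Assumption 3,

$$\|g-\nabla_wf(w,\Psi)\|^2\le L_1^2e,\qquad\|H-\nabla_\Psi f(w,\Psi)\|^2\le L_{21}^2e.$$

We use the usual estimate for an inexact gradient step. If $\phi(x+u)\le\phi(x)+\langle p,u\rangle+\frac M2\|u\|^2$ for all $u$, then expanding $\|v-p\|^2$ gives

$$\phi(x-\eta v)\le\phi(x)-\frac\eta2\|p\|^2+\frac\eta2\|v-p\|^2-\frac\eta2(1-\eta M)\|v\|^2.\tag{7}$$

*Descent.* Lemma 1(c) gives $\|g-\nabla\Phi(w)\|^2\le4cG+2L_1^2e$. Apply (7) to $\Phi$, using Lemma 1(a) and $\eta_1(L_1+c)\le\frac23$:

$$\Phi(w^+)\le\Phi(w)-\frac{\eta_1}2\|\nabla\Phi(w)\|^2+2sG+\eta_1L_1^2e-\frac{\eta_1}6\|g\|^2.\tag{8}$$

*Ascent.* Apply (7) to $G(w,\cdot)$ with $v=-H$, using (2) and $\eta_2L_2\le1$:

$$G(w,\Psi^+)\le(1-\nu\eta_2)G+\frac{\eta_2}2L_{21}^2e.\tag{9}$$

*Joining the two steps.* Square Lemma 1(b) and use $\sqrt{2s\eta_1G(w,\Psi^+)}\,\|g\|\le2sG(w,\Psi^+)+\frac{\eta_1}4\|g\|^2$. Since $\frac14+\frac s2\le\frac13$, we get

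$$G(w^+,\Psi^+)\le(1+2s)\,G(w,\Psi^+)+\frac{\eta_1}3\|g\|^2.$$

Insert (9), and add half of the result to (8). The terms in $\|g\|^2$ cancel. As $(1+2s)(1-\nu\eta_2)\le1+2s-\nu\eta_2$ and $1+2s\le2$, we obtain

$$V(w^+,\Psi^+)\le V(w,\Psi)-\frac{\eta_1}2\|\nabla\Phi(w)\|^2-\frac{\nu\eta_2-6s}2G+\tilde Le.\tag{10}$$

*Adding the noise.* The actual iterate is $(\bar w_{t+1},\Psi_{t+1})=(w^++u,\Psi^++U)$. By Assumption 2, $u$ and $U$ have conditional mean zero, and their conditional second moments are at most $\eta_1^2\sigma_w^2/n$ and $\eta_2^2\sigma_\psi^2$.

Recall that $V=\frac32\Phi-\frac12f-\Phi^*$. Bound $\Phi$ by Lemma 1(a), and bound $-f$ by (4) and smoothness in each variable. This gives

$$\begin{aligned}&V(w^++u,\Psi^++U)-V(w^+,\Psi^+)-\langle\nabla V(w^+,\Psi^+),(u,U)\rangle\\&\qquad\le\Big(L_1+\frac{3c}4\Big)\|u\|^2+\frac K2\|u\|\,\|U\|+\frac{L_2}4\|U\|^2\\&\qquad\le\Big(L_1+\frac{3c}4+\frac{K^2}{4L_2}\Big)\|u\|^2+\frac{L_2}2\|U\|^2\ \le\ \hat L\|u\|^2+\frac{L_2}2\|U\|^2.\end{aligned}$$

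The linear term has conditional mean zero. Taking expectations and using (10) proves the lemma. ∎

### D.3 Proof of Lemma 3

Let $\Pi$ subtract from an $n$-tuple its average. This is an orthogonal projection, so it does not increase the norm $\|X\|_{\mathrm{rms}}=(\mathbb E\|X\|^2)^{1/2}$. Let $t_0\le t$ be the latest time at which the models had just been initialized or averaged. Then $t-t_0\le\tau-1$, and

$$(w^i_t-\bar w_t)_i=-\eta_1\sum_{j=t_0}^{t-1}\Pi\big(\tilde\nabla_wf^i(w^i_j,\psi^i_j)\big)_i.$$

Split the $j$th tuple of stochastic gradients into three parts:

1. The tuple $(\nabla_wf^i(\bar w_j,\psi^\circ))_i$. Its projection has norm at most $\rho_f$, by Assumption 1.
2. The tuple $(\nabla_wf^i(w^i_j,\psi^i_j)-\nabla_wf^i(\bar w_j,\psi^\circ))_i$. Its rms norm is at most $L_1\sqrt{e_j}+L_{12}\epsilon$, by Assumptions 1 and 3.
3. The noise. Noises at different times are orthogonal in mean square, so their sum has rms norm at most $\sqrt{\tau-1}\,\sigma_w$.

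The triangle inequality now gives

$$\sqrt{e_t}\le R+\eta_1L_1\sum_{j=t_0}^{t-1}\sqrt{e_j},\qquad R=\eta_1(\tau-1)(\rho_f+L_{12}\epsilon)+\eta_1\sqrt{\tau-1}\,\sigma_w.$$

Since $e_0=0$ and $\eta_1L_1(\tau-1)\le\frac12$, induction on $t$ yields $\sqrt{e_t}\le2R$. Therefore

$$e_t\le8\eta_1^2(\tau-1)^2(\rho_f+L_{12}\epsilon)^2+8\eta_1^2(\tau-1)\sigma_w^2.$$

The claim follows because $(\rho_f+L_{12}\epsilon)^2\le\frac32\rho_f^2+3L_{12}^2\epsilon^2=\rho^2/2$. ∎
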